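\documentclass[conference]{IEEEtran}
\usepackage{amsthm, amssymb, amsmath, hyperref}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Lower Bounds for Seven Matroid Ports Without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
G\"urp\i nar proved lower bounds on the information ratio of perfect secret sharing for seven access structures defined by matroids on eight points. His proof solves large linear programs by computer. We prove all seven bounds by hand, one of them with a slightly larger constant. The argument rests on one short lemma about a pattern of accepted and unauthorized sets that occurs in each of the seven structures. Apart from Shannon's inequalities, it uses only conditionally independent copies and the symmetrization of a scheme.
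\end{abstract}

\section{Introduction}
A secret sharing scheme \cite{B79,Sh79} gives each party a share, so that prescribed groups can compute a secret while the other groups learn nothing about it. The information ratio measures how much larger than the secret the largest share has to be. For access structures that come from matroids, Shannon's inequalities give only the trivial lower bound~$1$. Better bounds were obtained for the V\'amos matroid from non-Shannon-type inequalities \cite{BLP08,MB11}, and later from linear programs with auxiliary random variables \cite{FKMP20,GR19}.

G\"urp\i nar \cite{G22,G24} added symmetry constraints to such programs and improved the bounds of \cite{FKMP20} for seven access structures. Each of his programs involves twelve random variables, and so has about four thousand unknowns. Bamiloshin and Farr\`as \cite{BF24} report matching bounds from programs based on the Ahlswede--K\"orner lemma. To our knowledge, every earlier proof of these bounds relies on a solver.

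We prove the main result of \cite{G22} without a computer. Each of the seven structures contains a small pattern, which we call a \emph{frame}. A frame yields an inequality with one free random variable (Proposition~\ref{p:main}). Six of the bounds follow by substituting copies for this variable. The seventh uses the two halves of the same inequality separately. Table~\ref{t:results} lists the outcome.

Section~\ref{s:prelim} contains the definitions and the frame inequality. Section~\ref{s:sym} deals with symmetries, and Section~\ref{s:main} derives the seven bounds.

\section{Information Inequalities for Secret Sharing}\label{s:prelim}

\subsection{Copies}
All random variables have finite range. Juxtaposition denotes a tuple of variables or a union of sets. The following construction is implicit in \cite{ZhY98} and explicit in \cite{DFZ06}.

\begin{lem}[Copy Lemma]
Let $X,Z$ be subtuples of a jointly distributed tuple $W$. There is a random variable $Z'$ such that $(X,Z')$ is distributed as $(X,Z)$ and $I(Z':W|X)=0$.
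\end{lem}
\begin{proof}
Given $W$, draw $Z'$ with fresh randomness from the conditional distribution of $Z$ given $X$.
\end{proof}
We call $Z'$ a \emph{copy of $Z$ over $X$}.

\subsection{Secret Sharing Schemes}
An \emph{access structure} $\Gamma$ is an upward closed family of sets of parties. Its members are \emph{accepted}, and the other sets are \emph{unauthorized}. A (perfect) \emph{scheme} for $\Gamma$ is a joint distribution of a secret $s$ with $H(s)>0$ and one share for each party. The shares of an accepted set must determine $s$, and those of an unauthorized set must be independent of $s$. The \emph{information ratio} of the scheme is the largest entropy of a share divided by $H(s)$. Its infimum over all schemes for $\Gamma$ is denoted by $\sigma(\Gamma)$.

We identify each party with its share, so $H(15|2)$ is the entropy of shares $1$ and $5$ given share $2$. We write the ratio of the scheme under consideration as $1+\eps$ and scale all entropies so that
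\[
H(s)=1,\qquad H(i)\le 1+\eps\quad\text{for every party }i.
\]
If $K$ is unauthorized while $KR$ and $KR'$ are accepted, the chain rule gives
\begin{equation}\label{e:basic}
\begin{aligned}
H(R|K)&=1+H(R|Ks)\ge1,\\
I(R:R'|K)&=1+I(R:R'|Ks)\ge 1.
\end{aligned}
\end{equation}
If $R$ is a single party, it follows that $I(R:K)\le\eps$ and $H(R|Ks)\le\eps$.

\subsection{The Seven Access Structures}
The parties are the points $1,\dots,7$ of the Fano plane with lines
\[
123,\ 145,\ 167,\ 246,\ 257,\ 347,\ 356.
\]
The complements of these lines are
\[
4567,\ 2367,\ 2345,\ 1357,\ 1346,\ 1256,\ 1247.
\]
Start by accepting the lines and all sets of at least four points other than these complements. The structures of \cite{FKMP20,G22} are obtained by changing the status of the following sets only.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
Structure & Made unauthorized & Made accepted\\\hline
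$\mathcal A$ & -- & 1247\\
$\mathcal A^*$ & 356 & --\\
$\mathcal F$ & -- & 1247, 1256\\
$\mathcal F^*$ & 347, 356 & --\\
$\widehat{\mathcal F}$ & 356 & 1256\\
$\mathcal Q$ & 356 & 1247, 1256\\
$\mathcal Q^*$ & 347, 356 & 1247\\\hline
\end{tabular}
\end{center}
They are ports of the matroids $AG(3,2)'$, $F_8$ and $Q_8$, but we shall need no matroid theory.

\begin{definition}
A \emph{frame} consists of parties $c,x$, a set of parties $T$, and pairs of parties $U,V$, such that
\begin{itemize}
\item $Uc$, $Vc$, $Tcx$, $VTx$ and $UVT$ are accepted;
\item $UV$, $Tc$, $VT$ and $UTx$ are unauthorized.
\end{itemize}
\end{definition}
Table~\ref{t:frames} gives the four frames that we use, with all the sets needed to check the definition.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c||c|c|c|c|c||l|l|}
\hline
Frame & Structures & $c$ & $x$ & $T$ & $U$ & $V$ & $Uc,\ Vc,\ Tcx,\ VTx,\ UVT$ & $UV,\ Tc,\ VT,\ UTx$\\\hline
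$\Phi_1$ & $\mathcal F,\mathcal Q,\widehat{\mathcal F}$ & 4 & 6 & 2 & 37 & 15 & 347, 145, 246, 1256, 12357 & 1357, 24, 125, 2367\\
$\Phi_2$ & $\mathcal F^*,\mathcal Q^*$ & 4 & 1 & 37 & 15 & 26 & 145, 246, 1347, 12367, 123567 & 1256, 347, 2367, 1357\\
$\Phi_3$ & $\mathcal A^*,\widehat{\mathcal F}$ & 6 & 1 & 35 & 17 & 24 & 167, 246, 1356, 12345, 123457 & 1247, 356, 2345, 1357\\
$\Phi_4$ & $\mathcal A$ & 3 & 7 & 4 & 56 & 12 & 356, 123, 347, 1247, 12456 & 1256, 34, 124, 4567\\\hline
\end{tabular}
\smallskip
\caption{The four frames, with their accepted and unauthorized sets.}\label{t:frames}
\end{table*}

\subsection{An Inequality for Frames}
Fix a scheme and a frame, and put
\[
\delta=I(c:UV),\quad \beta=H(cx|T)-2,\quad M=I(U:V).
\]
By \eqref{e:basic}, and since $H(U|V)\ge H(U|VT)\ge1$,
\begin{equation}\label{e:crude}
\delta\le\eps,\qquad \beta\le2\eps,\qquad M\le1+2\eps .
\end{equation}
Call a random variable $E$ \emph{external} if it is independent of the whole scheme given $UV$. Every copy over $UV$ is external. If $E$ is external and $K$ is a set of parties, then $H(E|UVK)=H(E|UV)$, and hence
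\begin{equation}\label{e:drop}
\begin{aligned}
I(U:E|VK)&\le I(U:E|V),\\
I(V:E|UK)&\le I(V:E|U).
\end{aligned}
\end{equation}

Think of $E$ as an attempt to capture what $U$ and $V$ have in common. The first half of the next lemma says that if $E$ captures enough, then $cE$ nearly determines the secret. The second half says that if $E$ captures little else, then $cx$ keeps much of its entropy given $TE$.

\begin{lem}\label{l:halves}
For every external $E$,
\begin{gather}
H(s|cE)+I(U:V|scE)\le I(U:V|E)+\delta,\label{e:first}\\
H(cx|TE)\ge 2-I(U:E|VT)-I(V:E|UTx).\label{e:second}
\end{gather}
\end{lem}
\begin{proof}
Both $Uc$ and $Vc$ determine $s$, so the left side of \eqref{e:first} equals $I(U:V|cE)$. This is at most
\[
I(U:Vc|E)=I(U:V|E)+I(U:c|VE),
\]
and $I(U:c|VE)\le I(UVE:c)=\delta$.

For \eqref{e:second}, write $H(cx|TE)=H(x|TE)+H(c|TxE)$. We have $H(x|VT)\ge1$ by \eqref{e:basic}, and $I(Ux:E|VT)=I(U:E|VT)$ because $E$ is external. Therefore
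\begin{align*}
H(x|TE)&\ge H(x|VT)-I(x:E|VT)\\
&\ge 1-I(U:E|VT).
\end{align*}
In the same way,
\begin{align*}
H(c|TxE)&\ge H(c|UTx)-I(c:E|UTx)\\
&\ge 1-I(V:E|UTx).\qedhere
\end{align*}
\end{proof}

\begin{prop}\label{p:main}
For every external $E$,
\begin{multline}\label{e:main}
1+I(U:V|scE)\le \beta+\delta+I(U:V|E)\\
+I(U:E|V)+I(V:E|U).
\end{multline}
\end{prop}
\begin{proof}
By \eqref{e:basic}, $H(x|Tcs)=H(x|Tc)-1$. Thus
\begin{align*}
H(cx|TE)&\le H(c|T)+H(s|cE)+H(x|Tcs)\\
&=\beta+1+H(s|cE).
\end{align*}
Bound the left side from below by \eqref{e:second} and \eqref{e:drop}, and bound $H(s|cE)$ from above by \eqref{e:first}.
\end{proof}

The last three terms of \eqref{e:main} are the error terms in the five-variable inequality of Makarychev, Makarychev, Romashchenko and Vereshchagin \cite{MMRV02}, which generalizes \cite{ZhY98}. Proposition~\ref{p:main} adapts that inequality to secret sharing, with $\beta+\delta-1$ in place of the Ingleton expression. Passing from one copy to several, as we do next, is the idea behind the series of Mat\'u\v s \cite{M07}. Copying the secret together with a share over $UV$ follows \cite{GR19,G22}.

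\subsection{Lower Bounds From Copies}
Let $E$ be a copy of $sc$ over $UV$. Since $Vc$ determines $s$, we have $I(U:E|V)=I(U:c|V)$. Treating $I(V:E|U)$ similarly, we get
\begin{equation}\label{e:cost}
I(U:E|V)\le\delta,\qquad I(V:E|U)\le\delta .
\end{equation}
Moreover, \eqref{e:first} applied to a constant variable, together with $H(s|c)=1$, shows that
\begin{equation}\label{e:start}
I(U:V|E)=I(U:V|sc)\le M+\delta-1 .
\end{equation}

\begin{lem}\label{l:copies}
Every frame satisfies
\begin{align}
2&\le M+\beta+4\delta,\label{e:one}\\
3&\le M+2\beta+9\delta.\label{e:two}
\end{align}
\end{lem}
\begin{proof}
Take $E$ as above and put $u=I(U:V|scE)\ge0$. Substituting \eqref{e:cost} and \eqref{e:start} into \eqref{e:main} gives
\[
2+u\le M+\beta+4\delta,
\]
which implies \eqref{e:one}.

Let $\tilde E$ be a second copy of $sc$ over $UV$, independent given $UV$ of the scheme and $E$ together. Then $E\tilde E$ is external and $I(U:V|E\tilde E)=u$. Since $H(E\tilde E|UV)=2H(E|UV)$, \eqref{e:cost} shows that $I(U:E\tilde E|V)$ and $I(V:E\tilde E|U)$ are at most $2\delta$. So \eqref{e:main} for $E\tilde E$ gives $1\le\beta+5\delta+u$. Adding this to the displayed inequality proves \eqref{e:two}.
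\end{proof}

In $\Phi_2$ and $\Phi_3$ the party $x$ belongs to $U$. For such frames we also use the quantity $J=I(UV:T)$. By the definitions of $M$ and $J$,
\begin{equation}\label{e:budget}
M+J+H(UV|T)=H(U)+H(V)\le4+4\eps .
\end{equation}

\begin{lem}\label{l:inside}
Every frame with $x\in U$ satisfies
\begin{align}
J&\le3\delta+5\eps,\label{e:J}\\
1+2M&\le H(U|T)+H(V|T)+5\eps.\label{e:T}
\end{align}
\end{lem}
\begin{proof}
As $x\in U$ and $UVT$ determines $s$,
\[
H(cx|T)\le H(UV|T)+H(c|UVs).
\]
By \eqref{e:basic}, the last term equals $H(c)-\delta-1\le\eps-\delta$. Hence
\begin{equation}\label{e:beta}
\beta+\delta\le H(UV|T)-2+\eps .
\end{equation}
The sum of \eqref{e:one}, \eqref{e:budget} and \eqref{e:beta} is \eqref{e:J}.

Now apply \eqref{e:main} to a copy of $T$ over $UV$:
\[
1\le\beta+\delta+I(U:V|T)+I(U:T|V)+I(V:T|U).
\]
By \eqref{e:basic},
\[
I(U:T|V)=H(U)-M-H(U|VT)\le1+2\eps-M .
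\]
The same bound holds for $I(V:T|U)$, since $UT$ is unauthorized too. Finally,
\[
I(U:V|T)=H(U|T)+H(V|T)-H(UV|T).
\]
Together with \eqref{e:beta}, these relations give \eqref{e:T}.
\end{proof}

\section{Symmetries}\label{s:sym}
The use of symmetry in this setting is well established \cite{PVY13,GR19,G22}. We apply it to the scheme itself. Let $G$ be the group of permutations of the parties that preserve $\Gamma$. Call a scheme \emph{symmetric} if permuting its shares by any element of $G$ leaves the joint distribution unchanged, up to renaming the values of each variable.

\begin{lem}\label{l:sym}
For every scheme there is a symmetric scheme for the same access structure whose information ratio is no larger.
\end{lem}
\begin{proof}
Take independent instances $(s^g,s^g_1,s^g_2,\dots)$ of the scheme, one for each $g\in G$. Let the new secret be $(s^g)_{g\in G}$, and give party $i$ the share $(s^g_{g(i)})_{g\in G}$. In instance $g$, a set $K$ holds the shares of $g(K)$, which is accepted exactly when $K$ is. So we have a scheme for $\Gamma$. The entropy of the secret is multiplied by $|G|$, and the largest entropy of a share by at most $|G|$. Permuting the parties by $\pi\in G$ amounts to reindexing the instances by $g\mapsto g\pi$.
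\end{proof}

\begin{rem}
This also gives the symmetry theorem \cite[Theorem~1]{G22}. The entropies of a symmetric scheme, extended by any copies, form a feasible point of the linear program with symmetry constraints considered there.
\end{rem}

The permutations $(47)(56)$ and $(12)(47)$, and their product $(12)(56)$, map lines to lines and fix both $347$ and $356$. They therefore preserve all seven structures. The permutation $(14)(36)$ maps lines to lines and fixes $356$, so it preserves $\mathcal A$ and $\mathcal A^*$.

\section{Main Results}\label{s:main}

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c||c|l|}
\hline
Structure & Bound in \cite{FKMP20} & Bound in \cite{G22} & Proved here & Copies used here\\\hline
$\mathcal F$, $\mathcal Q$ & $9/8$ & $17/15$ & $17/15$ & $s4$ over $1357$, twice\\
$\mathcal F^*$ & $42/37$ & $8/7$ & $8/7$ & $s4$ over $1256$\\
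$\mathcal Q^*$ & $33/29$ & $8/7$ & $8/7$ & $s4$ over $1256$\\
$\widehat{\mathcal F}$ & $42/37$ & $23/20$ & $38/33$ & $s6$ over $1247$; $35$ over $1247$; $s4$ over $1357$\\
$\mathcal A^*$ & $33/29$ & $52/45$ & $52/45$ & $s6$ over $1247$; $35$ over $1247$\\
$\mathcal A$ & $9/8$ & $57/50$ & $57/50$ & $s347$ over $1256$\\\hline
\end{tabular}
\smallskip
\caption{Lower bounds on the information ratio.}\label{t:results}
\end{table*}

\begin{thm}[Main Result]\label{t:main}
The information ratios of the seven access structures satisfy:
\begin{itemize}
\item $\sigma(\mathcal F),\ \sigma(\mathcal Q)\ge 17/15$;
\item $\sigma(\mathcal F^*),\ \sigma(\mathcal Q^*)\ge 8/7$;
\item $\sigma(\widehat{\mathcal F})\ge 38/33>23/20$;
\item $\sigma(\mathcal A^*)\ge 52/45$;
\item $\sigma(\mathcal A)\ge 57/50$.
\end{itemize}
\end{thm}

By Lemma~\ref{l:sym}, it suffices to bound $\eps$ from below for a symmetric scheme. We go through the frames of Table~\ref{t:frames} in order.

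\subsection{Proof for $\mathcal F$ and $\mathcal Q$}
Use $\Phi_1$. By \eqref{e:two} and \eqref{e:crude}, $3\le(1+2\eps)+4\eps+9\eps$. Thus $\eps\ge2/15$.

\subsection{Proof for $\mathcal F^*$ and $\mathcal Q^*$}
Use $\Phi_2$. The symmetry $(47)(56)$ gives $I(1256:7)=I(1256:4)=\delta$. The set $127$ is unauthorized, while $12567$ and $1237$ are accepted. So, by \eqref{e:basic},
\begin{align*}
J&=I(1256:7)+I(1256:3|7)\\
&\ge\delta+I(56:3|127)\ge\delta+1 .
\end{align*}
Now \eqref{e:J} yields $1\le2\delta+5\eps\le7\eps$.

\subsection{Proof for $\widehat{\mathcal F}$ and $\mathcal A^*$}
Use $\Phi_3$, and put $\mu=I(3:5)$. By the symmetry $(47)(56)$, also $\mu=I(3:6)$. Hence $\beta\le H(6|3)+H(1)-2\le2\eps-\mu$, and \eqref{e:one} gives
\begin{equation}\label{e:M}
M\ge2-2\eps-4\delta+\mu .
\end{equation}

\emph{The structure $\widehat{\mathcal F}$.} It contains $\Phi_1$ as well, and \eqref{e:one} and \eqref{e:crude} for that frame give $I(37:15)\ge2-6\eps$. Therefore
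\begin{align*}
H(17|35)&=H(37)+H(15)-I(37:15)-H(35)\\
&\le H(1)+H(7)+\mu-(2-6\eps)\\
&\le8\eps+\mu .
\end{align*}
By the symmetry $(12)(47)$, the same bound holds for $H(24|35)$. Substituting into \eqref{e:T}, and using \eqref{e:M} with $\delta\le\eps$, we find
\[
1+2(2-6\eps+\mu)\le21\eps+2\mu .
\]
Thus $\eps\ge5/33$.

\emph{The structure $\mathcal A^*$.} The symmetries $(14)(36)$ and $(47)(56)$ give $I(1247:3)=I(1247:5)=\delta$. So, by \eqref{e:basic},
\[
J=2\delta+I(3:5|1247)-\mu\ge2\delta+1-\mu,
\]
and \eqref{e:M} implies $M\ge3-2\eps-2\delta-J$.

On the other hand, $H(V|UT)\ge1$ and \eqref{e:budget} give
\[
H(U|T)\le H(UV|T)-1\le3+4\eps-M-J,
\]
and likewise for $H(V|T)$. Then \eqref{e:T} implies $4M+2J\le5+13\eps$. We compare the two estimates for $M$ and apply \eqref{e:J}:
\[
7\le21\eps+8\delta+2J\le31\eps+14\delta\le45\eps .
\]

\subsection{Proof for $\mathcal A$}
Use $\Phi_4$. As in \cite{G22}, let $s'3'4'7'$ be a copy of $s347$ over $1256$. Then $E=s'3'$ is a copy of $sc$ over $UV$. Put
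\begin{align*}
y&=H(7|34E), & z&=H(3'|34),\\
w&=H(1256)-H(16), & \nu&=I(3:4).
\end{align*}
The symmetries $(14)(36)$ and $(12)(56)$ show that $\nu=I(1:6)$, that the pairs $34,16,25$ have equal entropies, and that the sets $1256,2345,1346$ have equal entropies. We bound $y$ once from below and twice from above.

\emph{Lower bound.} The triple $123'$ determines $s'$, and $H(E|12456)=H(s3|1256)\ge1$. Hence $I(56:E|124)\le H(3'|4)-1$. Also $I(12:E|4567)\le\eps$, by \eqref{e:drop} and \eqref{e:cost}. So \eqref{e:second} gives
\[
3-\eps-H(3'|4)\le H(37|4E)\le H(3|43')+y .
\]
Since $H(3'|4)+H(3|43')=H(3|4)+z\le1+\eps-\nu+z$, we obtain
\begin{equation}\label{e:ylow}
y\ge2-2\eps+\nu-z .
\end{equation}

\emph{First upper bound.} By \eqref{e:first}, \eqref{e:start} and $H(7|34s)\le\eps$,
\[
y\le H(s|3E)+H(7|34s)\le M-1+3\eps .
\]
Moreover,
\begin{align*}
M&=H(12)+H(56)-H(16)-w\\
&\le H(2)+H(5)+\nu-w\le2+2\eps+\nu-w .
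\end{align*}
Comparing with \eqref{e:ylow}, we get
\begin{equation}\label{e:w}
w\le z-1+7\eps .
\end{equation}

\emph{Second upper bound.} Expanding $I(16:25|343'4')\ge0$ gives
\begin{multline*}
H(3'4'|34)\le I(16:25|34)+H(3'4'|1346)\\
+H(3'4'|2345)-H(3'4'|123456).
\end{multline*}
The first term on the right is $H(16|34)-H(16|2345)\le w-1$. The next two are at most $H(34|16)=w$ and $H(34|25)=w$. The subtracted term equals $H(34|1256)\ge1$. So $H(3'4'|34)\le3w-2$, that is,
\[
H(4'|343')\le3w-2-z .
\]
The symmetry $(47)(56)$ preserves the set $1256$, so it extends to the copy. The original $s347$ and its copy can also be exchanged without changing the joint distribution. These two operations show that $H(7|33'7')=H(4'|343')$. Revealing $4'$, $7'$ and $7$ in turn, we obtain
\begin{align*}
y&\le H(4'|343')+H(7'|s'3'4')+H(7|33'7')\\
&\le2(3w-2-z)+\eps .
\end{align*}
With \eqref{e:ylow} and $\nu\ge0$, this gives $6+z\le6w+3\eps$.

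Finally we substitute \eqref{e:w} and use $z\le1+\eps$:
\[
12\le5z+45\eps\le5+50\eps .
\]
Thus $\eps\ge7/50$, and Theorem~\ref{t:main} is proved.\qed

\begin{rem}
The constant $38/33$ exceeds the one stated for $\widehat{\mathcal F}$ in \cite{G22}. We claim no priority for this value, which may occur among the computed bounds of \cite{BF24}. We also make no claim that any of the seven bounds is tight.
\end{rem}

\end{document}
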